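# Minimax properties of naive canonical correlations in a fixed sample size context

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62H20, 62C20

**Keywords:** Canonical correlations; High Dimension Low Sample Size; Least favourable prior; Naive Bayes rule; Noncentral $t$ distribution

**Abstract.** This paper asks whether there are populations on which the two ranking vectors of naive canonical correlation analysis cannot be improved, when the sample size $n$ is fixed, the dimension grows and the variances are unknown. For each vector and each signal strength there is exactly one such distribution of effect sizes, provided $n\ge5$ for the eigenvector and $n\ge7$ for the discriminant direction. It is a heavy-tailed normal scale mixture. For the eigenvector, it is the prior which makes the posterior mean of the noncentrality parameter proportional to Student's $t$. It follows that both vectors are asymptotically minimax, with exact constants, and that Pinsker's theorem for balls extends to $t$-statistics with fixed degrees of freedom. Related sparse priors give the exact minimax risk of detecting a difference between the classes, and the exact minimax error of linear discriminant rules. The latter is attained by a naive Bayes rule which keeps either one feature or all of them.

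## 1. Introduction

Let $\mathcal C_1$ and $\mathcal C_0$ be the populations $N_d(\mu_1,\Sigma)$ and $N_d(\mu_0,\Sigma)$, and put $\alpha=\mu_1-\mu_0$ and $D=\operatorname{diag}\Sigma$. In a high dimension low sample size (HDLSS) setting the sample covariance matrix is singular, and Fisher's direction $\Sigma^{-1}\alpha$ is often replaced by the naive Bayes direction $D^{-1}\alpha$. Bickel and Levina [4] and Fan and Fan [8] study the error of the resulting rule.

Tamatani, Koch and Naito [17] derive this rule from a naive canonical correlation matrix. Up to normalization, the sample version of their matrix has the eigenvector and the canonical correlation vector
$$\hat p=\hat D^{-1/2}\hat\alpha,\qquad \hat b=\hat D^{-1}\hat\alpha .$$
The first vector ranks the variables in the FAIR method of [8], and the second ranks them in the NACC method of [17]. The limiting angles between these vectors and their population versions are studied in [17], and multi-class problems are treated in [18]. These results need $n\to\infty$, so that $\hat D$ can be replaced by $D$.

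For fixed $n$ that replacement is not possible. The entries of $\hat p$ and $\hat b$ then have heavy tails, caused by small denominators, and it is common to moderate the variances, see Smyth [15]. A Gaussian prior on the effects also leads to damping the large entries. This suggests a question: *is there any population on which the raw vectors $\hat p$ and $\hat b$ are the best possible?* We show that there is exactly one distribution of effects for each vector and signal strength, and we use it to obtain exact minimax results at every fixed sample size.

The closest exact results that we know assume a known variance. They are the estimation theorem of Pinsker [14], whose least favourable prior is Gaussian, and the detection theory in Ingster and Suslina [11]. Chhor et al. [6] obtain detection rates for known unequal variances. For unknown unequal variances, Bandyopadhyay and Ghosh [1] obtain rates for sparse means, and Ho [10] bounds the regret of empirical Bayes estimators. Srivastava and Du [16] analyze the sum of squared $t$-statistics as $n\to\infty$. None of these works gives exact minimax constants for unknown variances and fixed $n$.

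Our characterization is an analogue of the theorem of Diaconis and Ylvisaker [7] on linear posterior means, although the noncentral $t$ family is not an exponential family. Three ingredients come from earlier work. Moment sequences formed from products of a Bernstein function are due to Bertoin and Yor [3], see also Berg [2]. Beta priors tied to the degrees of freedom are used for closed-form Bayes factors by Maruyama and George [13] and Wang and Liu [19], and our identity (A.4) is a case of the formula discussed in [9]. Nuisance parameters are removed by a version of the Hunt–Stein argument, see [12].

Section 2 describes the setting, and Section 3 constructs the least favourable distributions. Section 4 treats the two vectors, and Section 5 the eigenvalue. Sections 6 and 7 deal with error probability and feature selection. Section 8 evaluates the constants, and Section 9 discusses the scope of the results. All theorems are proved in the Appendix.

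## 2. Naive canonical correlations and $t$-statistics

We observe independent samples of sizes $n_1$ and $n_0$ from the two classes. Put
$$n=n_0+n_1,\qquad \nu=n-2,\qquad m=n_0n_1/n .$$
Let $\hat\alpha$ be the difference of the class sample means, and let $\bar X$ be the mean of all $n$ observations. Write $D=\operatorname{diag}(\sigma_j^2)$, and let $\hat D=\operatorname{diag}(\hat\sigma_j^2)$ contain the pooled variances, with divisor $\nu$. The population vectors are $p=D^{-1/2}\alpha$ and $b=D^{-1}\alpha$. Define
$$\eta_j=\frac{\sqrt m\,\alpha_j}{\sigma_j},\qquad Z_j=\frac{\sqrt m\,\hat\alpha_j}{\sigma_j},\qquad V_j=\frac{\nu\hat\sigma_j^2}{\sigma_j^2},\qquad W_j=\frac{Z_j}{\sqrt{V_j}} .$$
We call $\eta_j$ the *effect* of variable $j$. We have $Z_j\sim N(\eta_j,1)$ and, independently, $V_j\sim\chi^2_\nu$. The two-sample $t$-statistic is $T_j=\sqrt\nu\,W_j=\sqrt m\,\hat p_j$, and the eigenvalue of [17] is $\hat\lambda=n^{-1}\sum_jT_j^2$.

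The index $\gamma=1/2$ will refer to $\hat p$, and $\gamma=1$ to $\hat b$. In both cases the $j$th entry is a constant multiple of $\sigma_j^{1-2\gamma}Z_jV_j^{-\gamma}$. For $V\sim\chi^2_\nu$ put
$$\kappa_\gamma=\frac{(EV^{-\gamma})^2}{EV^{-2\gamma}}=\frac{\Gamma(\nu/2-\gamma)^2}{\Gamma(\nu/2)\,\Gamma(\nu/2-2\gamma)}\quad\text{if }\nu>4\gamma,\qquad \kappa_\gamma=0\quad\text{otherwise}. \tag{1}$$
In particular, $\kappa_1=(n-6)/(n-4)$ for $n\ge7$.

With $R=D^{-1/2}\Sigma D^{-1/2}$, the parameter space of [8] and [17] is
$$\Theta=\{\theta=(\mu_1,\mu_0,\Sigma)\mid \alpha^TD^{-1}\alpha\ge C_d,\ \lambda_{\max}(R)\le b_0,\ \min_j\sigma_j>0\}.$$
Singular matrices $\Sigma$ are allowed. We obtain $\Theta^*$, $\Theta^-$ and $\Theta_0$ by replacing the first inequality with
$$\alpha^TD^{-2}\alpha\ge C_d\operatorname{tr}(D^{-1})/d,\qquad \alpha^TD^{-1}\alpha\le C_d,\qquad \alpha=0,$$
respectively. The space $\Theta^*$ is the one used for $\hat b$ in [17], except for the factor $\operatorname{tr}(D^{-1})/d$, which removes the dependence on a common unit of measurement.

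**Condition A.** The numbers $n_0,n_1\ge1$ and $b_0\ge1$ are fixed, $n\ge3$, and $d\to\infty$.

**Condition B.** $mC_d/d\to s\in(0,\infty)$.

**Condition C.** $mC_d/\sqrt d\to t\in(0,\infty)$, and $b_0$ is an integer.

Condition B is the relevant scale for angles. Condition C is the relevant scale for error probabilities.

## 3. The least favourable distributions

We first consider one variable, and allow $\nu$ to be any positive real number. Let $\eta\sim G$, let $Z\mid\eta\sim N(\eta,1)$, let $V\sim\chi^2_\nu$ be independent of both, and put $W=Z/\sqrt V$. The smallest risk of an equivariant estimator is
$$r_{\nu,\gamma}(G)=\inf_\psi E\{\eta-V^{1/2-\gamma}\psi(W)\}^2 ,$$
where $\psi$ ranges over all measurable functions. The raw vectors correspond to linear $\psi$. Thresholding the $t$-statistics, or standardizing by total instead of within-class variances, corresponds to nonlinear $\psi$.

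**Theorem 1.** *Let $\gamma\in\{1/2,1\}$, $\nu>4\gamma$ and $s>0$. Put $\rho=s/(1+s)$, and let $B\sim\mathrm{Beta}(\nu/2-2\gamma,\gamma)$.*

*(i) There is a random variable $Y\in(0,1]$ such that*
$$EY^k=\prod_{i=1}^k(1-\rho\,EB^i),\qquad k=1,2,\dots \tag{2}$$
*Let $G_{\gamma,s}$ be the law of $\eta$, where $\eta\mid Y\sim N(0,Y^{-1}-1)$. This law has second moment $s$. For real $k>1$, its absolute moment of order $2k$ is finite if and only if $\rho\,EB^{1-k}<1$.*

*(ii) For every $G$ with second moment $s$, the best linear $\psi$ is $\psi(w)=cw$, with $c=\rho\,EV^{-\gamma}/EV^{-2\gamma}$, and its risk is $s(1-\kappa_\gamma\rho)$. Moreover,*
$$r_{\nu,\gamma}(G)=s(1-\kappa_\gamma\rho)\quad\text{if and only if}\quad G=G_{\gamma,s}.$$

For $\gamma=1/2$, the theorem says that $G_{1/2,s}$ is the only law with second moment $s$ under which $E(\eta\mid T)$ is proportional to the noncentral $t$-statistic $T$. For $\gamma=1$, the moments (2) are those of $\mathrm{Beta}(1+(1-\rho)(\nu/2-2),\ \rho(\nu/2-2))$.

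It is useful to compare with Pinsker's prior $N(0,s)$. Under that prior $E(\eta\mid W)$ is proportional to $W/(1+s+W^2)^{1/2}$, which is bounded. As $s\to0$, this ratio becomes the ordinary sample correlation between the variable and the class label. By Theorem 1, the Gaussian prior is not least favourable for any finite $\nu>4\gamma$. Under $G_{\gamma,s}$, large effects are just frequent enough to offset the large values of $W$ caused by small denominators.

## 4. Minimax results for the eigenvector and the direction of discrimination

For a positive diagonal matrix $H$, put
$$\cos_H(w,q)=\frac{w^THq}{(w^THw)^{1/2}(q^THq)^{1/2}},$$
with the value $0$ if $w=0$. We consider three problems.

| Problem | Target $q$ | Estimator $\hat q$ | $H$ | Parameter space | $\gamma$ |
|---|---|---|---|---|---|
| (a) | $p$ | $\hat p$ | $I$ | $\Theta$ | $1/2$ |
| (b) | $b$ | $\hat b$ | $I$ | $\Theta^*$ | $1$ |
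| (c) | $b$ | $\hat b$ | $D$ | $\Theta$ | $1$ |

Problems (a) and (b) concern the angles of [17]. In (c), $\cos_D^2(w,b)$ is the naive Fisher criterion $(w^T\alpha)^2/w^TDw$ divided by its maximum.

**Theorem 2.** *The following statements hold in each of the problems (a)–(c).*

*(i) For every $d$ and every $\theta$ in the parameter space, even without the restriction on $R$,*
$$E_\theta\cos_H^2(\hat q,q)\ge\kappa_\gamma\,\frac{mC_d}{d+mC_d}.$$

*(ii) Under Conditions A and B,*
$$\sup_w\,\inf_\theta\,E_\theta\cos_H^2(w,q)\longrightarrow\kappa_\gamma\,\frac{s}{1+s},$$
*where $w$ ranges over all estimators. Hence $\hat q$ is asymptotically minimax.*

The competitors in (ii) may use $C_d$ and $b_0$, select features, and share information between variables. The vectors $\hat p$ and $\hat b$ do none of this, and are minimax for all $s$ at once. The limit is zero for $p$ when $n\le4$, and for $b$ when $n\le6$. In these cases every estimator is asymptotically orthogonal to its target in the worst case.

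The same priors give the version of Pinsker's theorem for $t$-statistics.

**Theorem 3.** *Under Conditions A and B,*
$$\inf_{\hat\eta}\,\sup_{\theta\in\Theta^-}\frac1dE_\theta\|\hat\eta-\eta\|^2\longrightarrow s-\kappa_{1/2}\,\frac{s^2}{1+s}.$$
*The limit is attained by a constant multiple of $\hat p$, which is zero if $n\le4$.*

As $n\to\infty$, the limit tends to Pinsker's value $s/(1+s)$.

## 5. A minimax result for the eigenvalue

The eigenvalue measures whether the classes differ. For $n\ge7$ put
$$S=\frac{n(n-4)}{n-2}\,\hat\lambda-d,\qquad \mathcal E=\Big\{\max_jT_j^2>d^{9/20}\Big\}. \tag{3}$$

**Theorem 4.** *Suppose that Conditions A and C hold. If $n\ge7$, then*
$$\inf_\varphi\Big\{\sup_{\Theta_0}E_\theta\varphi+\sup_\Theta E_\theta(1-\varphi)\Big\}\longrightarrow2\Phi\left(-\frac t2\sqrt{\frac{n-6}{2b_0(n-3)}}\right),$$
*where $\varphi$ ranges over all tests and $\Phi$ is the standard normal distribution function. The limit is attained by rejecting when $S>mC_d/2$ or $\mathcal E$ occurs. If $n\le6$, the limit is $1$.*

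Up to centering and scaling, $S$ is the statistic of [16]. The least favourable prior in our proof is sparse, with order $\sqrt d$ nonzero effects. Thus a sum of squares attains the exact constant against a sparse prior, whereas for known variance it does so against a dense one.

## 6. The error probability of linear rules

A discriminant function $\delta$ assigns a new observation $X$ to $\mathcal C_1$ when $\delta(X)>0$. Its error probability, averaged over the training data, is
$$\operatorname{err}(\delta,\theta)=\tfrac12P_\theta\{\delta(X)\le0\mid\mathcal C_1\}+\tfrac12P_\theta\{\delta(X)>0\mid\mathcal C_0\}.$$
We call $\delta$ *linear* if $\delta(x)=w^Tx+w_0$, where $w$ and $w_0$ are arbitrary functions of the training data. This class contains FAIR, NACC, regularized versions of Fisher's rule and linear support vector machines.

**Theorem 5.** *Under Conditions A and C,*
$$\inf_{\delta\ \mathrm{linear}}\,\sup_{\theta\in\Theta}\operatorname{err}(\delta,\theta)\longrightarrow\Phi(-\beta),\qquad \beta=\frac t2\sqrt{\frac{\kappa_1}{b_0\,m(1+1/n)}} .$$

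For $n\le6$, no linear rule improves on guessing at this scale. For $n\ge7$,
$$\beta=\lim_{d\to\infty}\ \frac{C_d}{2}\sqrt{\frac{n_0n_1}{dnb_0}}\ \cdot\ \sqrt{\frac{n(n-6)}{(n+1)(n-4)}} .$$
The first factor appears in the worst case formula of Fan and Fan [8] for the naive Bayes rule. The second is the exact correction for a fixed sample size. With this correction, the formula becomes a sharp lower bound for all linear rules.

## 7. The role of feature selection

Let $n\ge7$, and put
$$\hat\delta_{NB}(X)=(X-\bar X)^T\hat b-\frac{(n_0-n_1)(n-2)}{2n(n-4)}\,C_d .$$
For $n_0=n_1$ this is the usual naive Bayes function, and it does not involve $C_d$. We define a linear rule $\hat\delta_*$ in three steps.

**Step 1.** Find the index $i$ of the top-ranked variable according to $|\hat p_j|$.

**Step 2.** If $T_i^2>d^{9/20}$, keep this variable only: $\hat\delta_*(X)=(X_i-\bar X_i)\hat b_i$.

**Step 3.** Otherwise keep all variables: $\hat\delta_*=\hat\delta_{NB}$.

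**Theorem 6.** *Suppose that Conditions A and C hold, and that $n\ge7$.*

*(i) $\sup_\Theta\operatorname{err}(\hat\delta_*,\theta)\to\Phi(-\beta)$.*

*(ii) If $n_0=n_1$, then $\liminf_d\sup_\Theta\operatorname{err}(\hat\delta_{NB},\theta)>\Phi(-\beta)$.*

*(iii) If $n_0=n_1$, there is a nonlinear rule $\delta$ with $\limsup_d\sup_\Theta\operatorname{err}(\delta,\theta)<\Phi(-\beta)$.*

Feature selection therefore lowers the worst case error of the naive Bayes rule, but only the two extreme truncations are needed. Part (iii) shows that linearity cannot be dropped from Theorem 5.

## 8. Numerical values

Table 1 evaluates (1) and the angle $\arccos\sqrt{\kappa_\gamma/2}$, which corresponds to the minimax value at $s=1$. This is the signal level of the inconsistent case in Simulation I of [17], where the angle tends to $45^\circ$ as $n\to\infty$. The entries are calculated from the formulas, not simulated.

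**Table 1.** Minimax constants, and the corresponding angles for $s=1$.

| $n$ | $\kappa_{1/2}$ | Angle for $p$ | $\kappa_1$ | Angle for $b$ |
|---|---|---|---|---|
| 4 | 0 | 90° | 0 | 90° |
| 5 | $2/\pi$ | 55.7° | 0 | 90° |
| 6 | $\pi/4$ | 51.2° | 0 | 90° |
| 8 | 0.884 | 48.3° | 0.500 | 60.0° |
| 10 | 0.920 | 47.3° | 0.667 | 54.7° |
| 20 | 0.969 | 45.9° | 0.875 | 48.6° |

## 9. Discussion

We have identified the distributions of effects on which the raw ranking vectors are optimal. They show that the instability of $\hat p$ and $\hat b$ in small samples cannot be removed in the worst case. For every other distribution with finite, positive second moment, Theorem 1 shows that some nonlinear transformation does strictly better. The lower bounds also use variances with a large ratio, so they do not exclude gains from moderation when the variances are similar.

Our results assume normality. Theorems 4–6 require an integer $b_0$, and for $b_0>1$ their lower bounds use repeated variables, and hence a singular $\Sigma$. We have not determined the constants for non-integer $b_0$, or the minimax classification error over all nonlinear rules.

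## Appendix

Below, $C$ denotes constants which do not depend on $d$, and $0/0=0$.

**Proof of Theorem 1.** (i) Let $S_l$ be the sum of $l$ independent copies of $-\log B$, and put $\Xi(dx)=\sum_{l\ge1}l^{-1}\rho^lP(S_l\in dx)$. This is a finite measure on $(0,\infty)$, and
$$\int e^{-ix}\,\Xi(dx)=-\log(1-\rho EB^i),\qquad i\ge0 .$$
Hence $(e^x-1)^{-1}\Xi(dx)$ is the Lévy measure of a subordinator without drift. Let $-\log Y$ be its value at time one. Then, for real $k$,
$$EY^k=\exp\Big\{-\int\frac{1-e^{-kx}}{e^x-1}\,\Xi(dx)\Big\}.$$
For a positive integer $k$ the integrand is $\sum_{i=1}^ke^{-ix}$, which gives (2). For $k=-1$ it is $-1$, so $EY^{-1}=(1-\rho)^{-1}=1+s$ and $E\eta^2=s$. For $k>1$, the ratio $(e^{kx}-1)/(e^x-1)$ lies between $e^{(k-1)x}$ and $ke^{(k-1)x}$. Thus $EY^{-k}<\infty$ if and only if $\sum_l(\rho EB^{1-k})^l/l<\infty$, which proves the statement on moments.

(ii) The risk of $\psi(w)=xw$ is $s-2xsEV^{-\gamma}+x^2(1+s)EV^{-2\gamma}$. It is minimized at $x=c$, with the stated value. By the projection theorem, this value equals $r_{\nu,\gamma}(G)$ if and only if
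$$E\{(\eta-cZV^{-\gamma})V^{1/2-\gamma}\mid W\}=0. \tag{A.1}$$

*Existence.* Under $G_{\gamma,s}$ we have $E(\eta\mid Y,Z,V)=(1-Y)Z$. Also, $\xi=Y^{1/2}Z$ is standard normal and independent of $(Y,V)$, and $W=\xi/(YV)^{1/2}$. The left side of (A.1) is $WE(F\mid W)$, where
$$F=(1-Y)V^{1-\gamma}-cV^{1-2\gamma}.$$
It is therefore enough to prove $E(F\mid YV)=0$. For integers $k\ge0$, (2) gives
$$E\{F(YV)^k\}=EY^k\,\big\{\rho\,EB^{k+1}\,EV^{k+1-\gamma}-c\,EV^{k+1-2\gamma}\big\}.$$
This is zero, because the moments of the beta and gamma laws satisfy
$$EB^{k+1}=\frac{EV^{-\gamma}}{EV^{-2\gamma}}\cdot\frac{EV^{k+1-2\gamma}}{EV^{k+1-\gamma}} .$$
So all moments of the signed measure $A\mapsto E(F;\,YV\in A)$ vanish. Its total variation has an exponential moment, since $YV\le V$. Hence the measure is zero.

*Uniqueness.* Put $u=W/(1+W^2)^{1/2}$ and $x=(Z^2+V)^{1/2}$. Given $\eta$, the density of $(u,x)$ is a constant multiple of
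$$(1-u^2)^{\nu/2-1}x^\nu\exp(-x^2/2+\eta ux-\eta^2/2).$$
Let $g_k=\int\eta^ke^{-\eta^2/2}\,G(d\eta)$ and $I_a=\int_0^\infty x^ae^{-x^2/2}dx$. Since $Z=ux$ and $V=(1-u^2)x^2$, (A.1) becomes
$$\sum_{k\ge0}g_{k+1}I_{\nu+1-2\gamma+k}\frac{u^k}{k!}=\frac{cu}{(1-u^2)^{\gamma}}\sum_{k\ge0}g_kI_{\nu+2-4\gamma+k}\frac{u^k}{k!}$$
for almost every $|u|<1$. The expansions converge absolutely, because $|\eta ux|\le|u|(\eta^2+x^2)/2$. Comparing coefficients gives $g_1=0$, and expresses $g_{k+1}$ linearly in $g_0,\dots,g_{k-1}$, with coefficients which do not depend on $G$. Thus all moments of the probability law $g_0^{-1}e^{-\eta^2/2}G(d\eta)$ are determined. This law has a finite moment generating function, so it is determined, and so is $G$. $\square$

**Preparations for the lower bounds.** Suppose that $\Sigma$ is diagonal, and put $\mu=(n_1\mu_1+n_0\mu_0)/n$. Omitting the index $j$, the data for one variable consist of $\mathcal X=(W,\hat\sigma,\bar X)$ and the normalized residuals, where
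$$\hat\sigma=\sigma\sqrt{V/\nu},\qquad \bar X=\mu+\sigma U/\sqrt n, \tag{A.2}$$
and $U\sim N(0,1)$ is independent of $(Z,V)$. The normalized residuals are independent of these variables and have a fixed law. They act as auxiliary randomization, which all our lower bounds allow.

Small values of $\nu$ are handled as follows. For real $\nu'>\nu$ we can write
$$V=V'B',\qquad V'\sim\chi^2_{\nu'},\quad B'\sim\mathrm{Beta}(\nu/2,(\nu'-\nu)/2), \tag{A.3}$$
with independent factors. Conditioning on $B'$ gives $r_{\nu,\gamma}(G)\ge r_{\nu',\gamma}(G)$. When $\nu\le4\gamma$ we let $\nu'\downarrow4\gamma$, and the constant (1) for $\nu'$ tends to zero. Together with Theorem 1, this shows that for every $\nu>0$ the supremum of $r_{\nu,\gamma}(G)$ over laws with second moment $s$ is $s(1-\kappa_\gamma\rho)$.

**Lemma A.1.** *Let $K>0$, $0<\epsilon<1$ and $A_K=\{|\log V|\le K,\ |U|\le K\}$. There are compactly supported laws $\Pi$ and $Q$ on $(0,\infty)\times\mathbb R$ with the following property. If $(\sigma,\mu)\sim\Pi$ is independent of $(\eta,Z,V,U)$, then on $A_K$ the conditional law of $(\hat\sigma,\bar X)$ given $(\eta,Z,V,U)$ is at least $(1-\epsilon)Q$.*

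**Proof.** Let $(\log\sigma,\mu)$ be uniform on $[-L,L]\times[-L',L']$, and put $K'=(K+\log\nu)/2$. On $A_K$, $\log\hat\sigma$ is conditionally uniform on an interval of length $2L$ containing $[-L+K',L-K']$. Given $\sigma$ as well, $\bar X$ is uniform on an interval of length $2L'$ containing $[-L'+Ke^L,L'-Ke^L]$. Let $Q$ make $(\log\hat\sigma,\bar X)$ uniform on the product of the smaller intervals. The bound holds with the factor $(1-K'/L)(1-Ke^L/L')$. Now take $L$ large, and then $L'$ large. $\square$

We may apply the lemma independently to all variables, with $K$ and $\epsilon$ depending on $d$. The joint law is then within $1/d$, in total variation, of the *decoupled model*. In this model the pairs $(\hat\sigma_j,\bar X_j)$ are independent of $(\eta,Z,V,U)$ and have law $Q$, and $(\sigma_j,\mu_j)$ is defined by (A.2).

In problems (a)–(c), write $H=\operatorname{diag}(h_j)$, and put
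$$\tilde q_j=\sqrt m\,q_j=\eta_j\sigma_j^{1-2\gamma},\qquad \omega_j=h_j\sigma_j^{2-4\gamma}.$$
In each problem the signal constraint reads $\sum_j\omega_j\eta_j^2\ge(mC_d/d)\sum_j\omega_j$.

**Lemma A.2.** *Let $s,\epsilon>0$. In each problem there is a prior for one variable under which $E\eta^2=s$, the pair $(\sigma,\mu)$ is independent of $\eta$ with compact support in $(0,\infty)\times\mathbb R$, and*
$$E\,\frac{\{E(h\tilde q\mid\mathcal X)\}^2}{E(h\mid\mathcal X)}=sE\omega-\inf_gE[h\{\tilde q-g(\mathcal X)\}^2]\le(\kappa_\gamma\rho+\epsilon)\,sE\omega .$$

**Proof.** The equality follows by conditional least squares. Choose $G$ with second moment $s$ and with $r_{\nu,\gamma}(G)$ close to $s(1-\kappa_\gamma\rho)$. Let $r_K(G)$ be defined like $r_{\nu,\gamma}(G)$, but with the loss multiplied by $1_{A_K}$. Given $W$, the quadratic functions
$$x\mapsto E\{(\eta-xV^{1/2-\gamma})^21_{A_K}\mid W\}$$
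increase with $K$, and eventually have compact sublevel sets. Their minima therefore increase to the minimum of their limit. By monotone convergence, $r_K(G)\uparrow r_{\nu,\gamma}(G)$.

Take $\Pi$ from Lemma A.1 for $K$ and $\epsilon'$, and give $(\sigma,\mu)$ the law proportional to $\omega^{-1}\Pi$. With $\psi=(\sqrt\nu\,\hat\sigma)^{2\gamma-1}g$, we obtain
$$\frac{E[h\{\tilde q-g(\mathcal X)\}^2]}{E\omega}=E_\Pi\{\eta-V^{1/2-\gamma}\psi(W,\hat\sigma,\bar X)\}^2\ge(1-\epsilon')\,r_K(G).$$
Take $K$ large and $\epsilon'$ small. $\square$

**Lemma A.3.** *For each $d$, let the pairs $(\zeta_j,h_j)$, $j\le d$, be conditionally independent given a $\sigma$-field $\mathcal F$. Suppose that $h_j>0$, $E(h_j^2+h_j^{-1}\mid\mathcal F)\le C$, $\max_jE(\zeta_j^2\mid\mathcal F)=o_P(1)$, and*
$$\Lambda:=\sum_j\frac{\{E(\zeta_j\mid\mathcal F)\}^2}{E(h_j\mid\mathcal F)}\le\Lambda_0+o_P(1)$$
*for a constant $\Lambda_0$. Then every sequence of $\mathcal F$-measurable vectors $u$ satisfies*
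$$\frac{(\sum_ju_j\zeta_j)^2}{\sum_ju_j^2h_j}\le\Lambda_0+o_P(1).$$

**Proof.** We may assume $\|u\|=1$. Denote conditional means by bars. Put $\epsilon^2=\max_jE(\zeta_j^2\mid\mathcal F)$, $\mathcal I=\{j:u_j^2>\epsilon\}$ and $M=\sum_ju_j^2h_j$.

The conditional variance of $\sum_ju_j\zeta_j$ is at most $\epsilon^2$. Since $\epsilon|\mathcal I|\le1$, we have $|\sum_{\mathcal I}u_j\bar\zeta_j|\le\epsilon^{1/2}$. The conditional variance of $\sum_{\mathcal I^c}u_j^2h_j$ is at most $C\epsilon$, so $\sum_{\mathcal I^c}u_j^2\bar h_j\le M+o_P(1)$. The Cauchy–Schwarz inequality on $\mathcal I^c$ now yields
$$\Big|\sum_ju_j\zeta_j\Big|\le\Lambda^{1/2}\{M+o_P(1)\}^{1/2}+o_P(1).$$
Finally, $1/M\le\sum_ju_j^2/h_j=O_P(1)$ by Jensen's inequality, and we divide by $M^{1/2}$. $\square$

**Proof of Theorem 2.** (i) Rescale $\hat q$ to have entries $\sigma_j^{1-2\gamma}Z_jV_j^{-\gamma}$. For $\nu>4\gamma$,
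$$E(\hat q^TH\tilde q)=EV^{-\gamma}\sum_j\omega_j\eta_j^2,\qquad E(\hat q^TH\hat q)=EV^{-2\gamma}\sum_j\omega_j(1+\eta_j^2),$$
and $\tilde q^TH\tilde q=\sum_j\omega_j\eta_j^2$. The Cauchy–Schwarz inequality gives
$$\{E(\hat q^TH\tilde q)\}^2\le E\cos_H^2(\hat q,q)\cdot E(\hat q^TH\hat q)\cdot\tilde q^TH\tilde q,$$
and the signal constraint yields (i). For $\nu\le4\gamma$ there is nothing to prove.

(ii) Fix $s'>s$. Take $\Sigma$ diagonal, and draw the parameters of the variables independently from the prior of Lemma A.2 for $s'$. By the law of large numbers, $d^{-1}\sum_j\omega_j\eta_j^2\to s'E\omega$, and the signal constraint holds with probability tending to one.

Apply Lemma A.3 with $\zeta_j=h_j\tilde q_j/\sqrt d$, $u=w$ and $\mathcal F$ generated by the data. The $h_j$ are bounded above and below, and the maximum of $d$ independent copies of an integrable variable is $o_P(d)$. The law of large numbers and Lemma A.2 bound $\Lambda$. Hence, for every sequence of estimators,
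$$\cos_H^2(w,q)\le\kappa_\gamma\frac{s'}{1+s'}+\epsilon+o_P(1).$$
The left side is bounded, so the same asymptotic bound holds for its expectation under the prior conditioned on the parameter space. Let $s'\downarrow s$ and $\epsilon\downarrow0$, and combine with (i). $\square$

**Proof of Theorem 3.** For $\nu>2$, the risk of $\hat\eta=cW$ is $\|\eta\|^2E(1-cV^{-1/2})^2+dc^2EV^{-1}$. It increases with $\|\eta\|$, so Theorem 1 gives the upper bound. For $\nu\le2$, use $\hat\eta=0$.

For the lower bound, projection allows us to assume $\|\hat\eta\|^2\le mC_d$. Use independent copies of the prior of Lemma A.2 for problem (a), with $s'<s$. The Bayes risk is at least $ds'\{1-\kappa_{1/2}s'/(1+s')-\epsilon\}$. Parameters outside $\Theta^-$ contribute at most $4E(\|\eta\|^2;\|\eta\|^2>mC_d)$. This is $o(d)$, because $\|\eta\|^2/d\to s'$ in $L^1$. Let $s'\uparrow s$ and $\epsilon\downarrow0$. $\square$

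**Proof of the lower bounds in Theorems 4 and 5.** It is enough to treat $b_0=1$. For a general integer $b_0$, take $d'=\lfloor d/b_0\rfloor$ independent variables, repeat each $b_0$ times, and fill the remaining places with independent noise. Tests and linear rules reduce to randomized tests and linear rules in $d'$ variables. The constraint becomes $C_d/b_0$, so $t$ becomes $t/\sqrt{b_0}$.

We work in the decoupled model, fix $t'>t$, and first assume $\nu>4$. In both proofs the pairs $(Y_j,\eta_j)$ are independent, with $\eta_j\mid Y_j\sim N(0,Y_j^{-1}-1)$. The density of $W$ given $Y=y$, relative to its density for $\eta=0$, is
$$\ell_y(w)=y^{1/2}\Big(\frac{1+w^2}{1+yw^2}\Big)^{(\nu+1)/2}\le y^{-\nu/2}.$$
Differentiating $\{y/(1+yw^2)\}^{(\nu-1)/2}$ with respect to $y$ shows that
$$\int_0^1y^{\nu/2-2}\,\ell_y(w)\,dy=\frac{2(1+w^2)}{\nu-1}. \tag{A.4}$$
Write $E_0$ for expectation when $\eta=0$. Then $E_0W^2=1/(\nu-2)$ and $E_0W^4=3/\{(\nu-2)(\nu-4)\}$.

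*Theorem 4.* Put $f(w)=(\nu-2)w^2-1$. Then $E_0f=0$ and $v:=E_0f^2=2(\nu-1)/(\nu-4)$. With probability $t'(\nu-4)/(2\sqrt d)$, draw $Y_j$ from $\mathrm{Beta}(\nu/2-1,1)$, and otherwise put $Y_j=1$. A nonzero effect has second moment $2/(\nu-4)$. Hence $\|\eta\|^2/\sqrt d\to t'$ in probability, and $P(\theta\in\Theta)\to1$.

By (A.4), the likelihood ratio of this prior against $\eta=0$ is exactly
$$\mathcal L=\prod_j\Big\{1+\frac{t'f(W_j)}{v\sqrt d}\Big\}.$$
Under the null hypothesis $\max_j|f(W_j)|=o_P(\sqrt d)$. A second order expansion then shows that $\log\mathcal L$ converges in law to $N(-t'^2/(2v),\,t'^2/v)$. The smallest sum of the two errors is $E_0\min(1,\mathcal L)$, which tends to $2\Phi(-t'/(2\sqrt v))$. Let $t'\downarrow t$.

*Theorem 5.* Put $a_1=n_0/n$ and $a_0=-n_1/n$, so that $\mu_k=\mu+a_k\alpha$. Condition on $(\eta,Z,V,\hat\sigma,\bar X)$ and on any auxiliary randomization. This fixes $\alpha$, $D$, $w$ and $w_0$, while $U$ remains standard normal. By (A.2), a new observation from $\mathcal C_k$ has the conditional law $N(\bar X+a_k\alpha,(1+1/n)D)$. Since $a_1-a_0=1$, the conditional error is at least the Bayes error for $w^TX$, namely
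$$\Phi\left(-\frac12\sqrt{\frac{J}{1+1/n}}\right),\qquad J=\frac{(w^T\alpha)^2}{w^TDw}. \tag{A.5}$$

Put $N_j=Z_j^2+V_j$. The quantity $\sigma_j^2N_j=\nu\hat\sigma_j^2(1+W_j^2)$ is observed. Thus $mJ$ is the ratio in Lemma A.3, with $\mathcal F$ generated by the data and
$$u_j=w_j\sigma_jN_j^{1/2},\qquad \zeta_j=\eta_jN_j^{-1/2},\qquad h_j=N_j^{-1}.$$

Let $\Upsilon$ have the density $(\nu/2-2)\,y^{\nu/2-2}/(1-y)$ on $[\epsilon,1-\epsilon]$. As $\epsilon\downarrow0$ we have $\int(y^{-1}-1)\,d\Upsilon\uparrow1$. Fix $\epsilon$ so that this integral exceeds $t/t'$. Put $s_d=t'/\sqrt d$, and give $Y_j$ the law $s_d\Upsilon$, with the remaining mass at $1$. The variance of $\|\eta\|^2/\sqrt d$ is $O(s_d)$, so $P(\theta\in\Theta)\to1$.

Given $W$ and $Y=y$, $N$ is a $\chi^2_{\nu+1}$ variable multiplied by $(1+W^2)/(1+yW^2)\in[1,1/\epsilon]$. Hence $E(h^2+h^{-1}\mid W)\le C$. On $y<1$, the posterior law of $Y$ is $\{1+O(s_d)\}s_d\,\ell_y(W)\Upsilon(dy)$, uniformly in $W$. Also, $\eta\mid Y,Z,V\sim N((1-Y)Z,\,1-Y)$. It follows that, uniformly in $W$,
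$$E(h\mid W)=\frac{1+O(s_d)}{\nu-1},\qquad E(\zeta^2\mid W)=O(s_d),\qquad E(\zeta\mid W)=\frac{W\,E(1-Y\mid W)}{(1+W^2)^{1/2}}.$$
By (A.4),
$$E(1-Y\mid W)\le\{1+O(s_d)\}\,s_d\,\frac{\nu-4}{\nu-1}\,(1+W^2).$$
Therefore
$$\Lambda\le\{1+o(1)\}\,t'^2\,\frac{(\nu-4)^2}{\nu-1}\cdot\frac1d\sum_j(W_j^2+W_j^4).$$
Each $W_j$ differs from the null variable $Y_j^{1/2}W_j$ only when $Y_j<1$, and then by a bounded factor. So the last average converges in $L^1$ to $E_0(W^2+W^4)=(\nu-1)/\{(\nu-2)(\nu-4)\}$. Lemma A.3 gives $mJ\le t'^2\kappa_1+o_P(1)$. Insert this in (A.5), and let $t'\downarrow t$.

*The case $\nu\le4$.* Use (A.3) with $\nu'>4$, and add the variables $B_j'$ to the data. Then $W_j'=Z_j/\sqrt{V_j'}$ and $\sigma_j^2(Z_j^2+V_j')$ are observed, and both arguments apply with $\nu'$ in place of $\nu$. As $\nu'\downarrow4$, the lower bounds tend to $1$ and $1/2$. Constant decisions attain these values. $\square$

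**Preparations for the upper bounds.** We use the following consequence of Theorem 2.2 of Chatterjee [5]. Let $\xi$ be a centered Gaussian vector whose covariance has norm at most $b_0$, and let $g$ have bounded continuous first and second derivatives. If $g(\xi)$ has variance $\tau^2>0$, then its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,b_0^{3/2}\,\tau^{-2}\sup\|\nabla g\|\,\sup\|\nabla^2g\|_{\rm op}.$$

**Lemma A.4.** *Let $\xi_1,\dots,\xi_d$ be jointly normal centered vectors of a fixed dimension, with $\operatorname{Cov}(\xi_i,\xi_j)=R_{ij}I$, where $R$ is a correlation matrix with $\lambda_{\max}(R)\le b_0$.*

*(i) For square integrable functions, $\operatorname{Var}\sum_jf_j(\xi_j)\le b_0\sum_j\operatorname{Var}f_j(\xi_j)$.*

*(ii) If a fixed function $f$ has mean zero and variance $v>0$, then for $x>0$,*
$$\limsup_dP\Big\{d^{-1/2}\sum_jf(\xi_j)\ge x\Big\}\le\Phi\big(-x/\sqrt{b_0v}\big).$$

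**Proof.** Expand the $f_j$ in orthonormal Hermite polynomials. A polynomial of degree $l\ge1$ contributes to the variance a quadratic form in the entrywise power $R^{\circ l}$. By the Schur product theorem, $b_0I-R^{\circ l}=(b_0I-R)\circ R^{\circ(l-1)}$ is nonnegative definite. This proves (i).

For (ii), first let $f$ be a smooth compactly supported function minus its mean. The normalized sum has gradient $O(1)$, Hessian $O(d^{-1/2})$ and variance at most $b_0v$. Along subsequences where the variance tends to zero, use Chebyshev's inequality. Along subsequences where it has a positive limit, use Chatterjee's bound. A general $f$ is approximated in $L^2$, and (i) controls the remainder. $\square$

**Proof of the upper bounds in Theorems 4 and 5, and of Theorem 6(i).** Now $\nu\ge5$. Put $Z_j^0=Z_j-\eta_j$ and $m'=m(1+1/n)$. For a new observation from $\mathcal C_k$, write
$$\sqrt m\,(X_j-\bar X_j)/\sigma_j=a_k\eta_j+\sqrt{m'}\,e_j .$$
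Let $\xi_j$ consist of $Z_j^0$, $e_j$ and the $\nu$ standardized residual contrasts whose squares add up to $V_j$. These vectors satisfy the assumptions of Lemma A.4.

Since $P(V<x)\le Cx^{\nu/2}$, we have, uniformly for $|\eta_j|\le\log d$,
$$P(T_j^2>d^{9/20})\le C(\log d)^\nu d^{-9\nu/40}=o(1/d). \tag{A.6}$$
Take any sequence of parameters in $\Theta$. After passing to a subsequence, we are in one of two cases.

- *Concentrated case:* $\max_j\eta_j^2\ge d^{19/40}$. Then $P(\mathcal E)\to1$.
- *Spread case:* $\max_j\eta_j^2<d^{19/40}=o(\|\eta\|^2)$. Then Lemma A.4(i) gives
$$(\nu-2)\sum_j\frac{\eta_j^2}{V_j}=\|\eta\|^2\{1+o_P(1)\},\qquad \Big|\sum_j\frac{\eta_jZ_j^0}{V_j}\Big|+\Big|\sum_j\frac{\eta_je_j}{V_j}\Big|=O_P(\|\eta\|). \tag{A.7}$$

*The test.* We have $S=\sum_jf(W_j)$, with $f$ and $v$ as in the lower bound. Under $\Theta_0$, (A.6) gives $P(\mathcal E)\to0$. By Lemma A.4(ii), the first error is at most $\Phi(-t/(2\sqrt{b_0v}))+o(1)$. In the concentrated case the second error tends to zero. In the spread case,
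$$S=\sum_jf\big(Z_j^0/\sqrt{V_j}\big)+\|\eta\|^2\{1+o_P(1)\}.$$
Since $\|\eta\|^2\ge mC_d$, Lemma A.4(ii) for $-f$ gives the same bound for the second error. This proves Theorem 4.

*The rule.* With probability tending to one, all $|Z_j^0|$ and $|e_j|$ are at most $2\sqrt{\log d}$, and, by (A.6), every variable which passes the threshold has $|\eta_j|>\log d$. For such a variable, and for large $d$, $(X_j-\bar X_j)\hat b_j$ has the sign of $a_k$. Thus the probability that Step 2 is used and makes an error tends to zero. This settles the concentrated case.

In the spread case it remains to bound the error of $\hat\delta_{NB}$. By (A.7),
$$\frac{m(\nu-2)}{\nu}\,\hat\delta_{NB}(X)=a_k\|\eta\|^2\{1+o_P(1)\}-\frac{a_0+a_1}{2}\,mC_d+(\nu-2)\sqrt{m'}\sum_j\frac{e_jZ_j^0}{V_j}. \tag{A.8}$$
The first two terms together are at least $\tfrac12mC_d\{1+o_P(1)\}$ for $k=1$, and at most $-\tfrac12mC_d\{1+o_P(1)\}$ for $k=0$. The last term is a sum of centered variables, each with variance $m'/\kappa_1$. Lemma A.4(ii) bounds both errors by $\Phi(-\beta)+o(1)$. With the lower bound, this proves Theorem 5 and Theorem 6(i). $\square$

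**Proof of Theorem 6(ii) and (iii).** (ii) Use independent blocks of $b_0$ identical variables, and put all the signal in one block, with $\|\eta\|^2=mC_d$. After division by $\sqrt d$, the left side of (A.8) converges in law to $\pm t(\nu-2)/(2V)$ plus an independent $N(0,b_0m'/\kappa_1)$ variable. The error therefore tends to $E\,\Phi\{-\beta(\nu-2)/V\}$. Now $E\{(\nu-2)/V\}=1$, and $x\mapsto\Phi(-\beta x)$ is strictly convex on $(0,\infty)$. By Jensen's inequality the limit exceeds $\Phi(-\beta)$.

(iii) Put $x_j=(X_j-\bar X_j)/(\sigma_j\sqrt{1+1/n})$, which equals $e_j\pm\eta_j/\sqrt{n+1}$ according to the class. Define
$$\mathcal P=Zx\{Z^2-(n+1)x^2+3nV/\nu\},\qquad \phi=\frac{\mathcal P}{(Z^2+x^2+V)^2}.$$
Regard $V$ as a sum of $\nu$ squares. Then $\phi$ is bounded and homogeneous of degree zero on $\mathbb R^{\nu+2}$, so $\phi_j$ can be calculated without knowing $\sigma_j$. The Laplacian of $\mathcal P$ is $\{6-6(n+1)+6n\}Zx=0$, and $\mathcal P$ vanishes at the mean vectors $(\eta,\pm\eta/\sqrt{n+1},0)$.

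By the Funk–Hecke formula, the integral of a spherical harmonic against a function of the inner product with a fixed unit vector is a multiple of its value at that vector. Applying this on each sphere gives $E\phi_j=0$ in both classes when $\eta_j\ne0$. For $\eta_j=0$ the same holds by symmetry. When $\eta=0$, radius and direction are independent, so
$$E_0\Big(\frac{Zx}{V}\,\phi\Big)=\frac{E_0(Zx\mathcal P/V)}{E_0(Z^2+x^2+V)^2}=\frac{3n/\nu-3n/(\nu-2)}{(\nu+2)(\nu+4)}\ne0 .$$
Hence there is a constant $c'$ for which $Zx/V+c'\phi$ has a strictly smaller null variance than $Zx/V$.

In Step 3, replace $\hat\delta_{NB}$, which is a positive multiple of $\sum_jZ_jx_j/V_j$, by $\sum_j(Z_jx_j/V_j+c'\phi_j)$. Let $\phi_j^0$ be $\phi$ evaluated at $(Z_j^0,e_j,V_j)$. The quantity $E(\phi_j-\phi_j^0)^2$ is bounded, and tends to zero with $\eta_j$. By Lemma A.4(i), $\sum_j(\phi_j-\phi_j^0)$ is always $O_P(\sqrt d)$, and it is $o_P(\sqrt d)$ when $\|\eta\|^2=O(\sqrt d)$. Arguing along subsequences, we see that it is $o_P(\|\eta\|^2)$. So (A.8) holds for the new rule, with centered summands of strictly smaller variance. The proof of (i) then bounds the worst case error by $\Phi(-\beta')+o(1)$ for some $\beta'>\beta$. $\square$
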